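# Decidable and Undecidable Stack Trees of Morphic Words

Claude

*Autonomous unpublished manuscript*

**Abstract.** An infinite word over a pushdown alphabet can be model checked against Visibly Linear Dynamic Logic (VLDL) exactly if its stack tree has a decidable monadic theory. We ask when this holds for morphic words, whose ω-regular properties are decidable by a theorem of Carton and Thomas. We exhibit a primitive 16-uniform morphism on three letters whose fixed point has an undecidable VLDL theory. In contrast, the theory is decidable for the fixed points of all primitive morphisms on two letters, and for the Rudin–Shapiro and paperfolding words.

More generally, consider the linear recurrence obeyed by the stack effects of the iterated images of the letters. Suppose that every irreducible factor of its characteristic polynomial $p$ is the minimal polynomial of a Pisot number or of $1$. We prove that all primitive morphic words obeying this recurrence have a decidable VLDL theory if and only if $p$ is irreducible.

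## 1 Introduction

Visibly Linear Dynamic Logic (VLDL) [17] specifies properties of executions in which calls are matched with returns. Weinert [16] solves its satisfiability and model checking problems by folding each infinite word into a *stack tree*, adapting an encoding of Alur and Madhusudan [2]. Formulas then become tree automata. Deciding the VLDL properties of one particular word thus amounts to deciding the monadic second-order (MSO) theory of one particular tree.

This raises the question of which finitely presented words remain decidable after folding. The natural candidates are the morphic words, which are generated by iterating a substitution. They are the traces of finitely many procedures, each of which, when run with argument $n+1$, runs a fixed list of procedures with argument $n$. Without the matching relation, every morphic word has a decidable MSO theory [5].

We show that folding can destroy decidability, even for the fixed point of
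$$c\mapsto (cl)^6\,c\,r^3,\qquad l\mapsto (crl)^4\,r^3\,l,\qquad r\mapsto (clr)^5\,r, \tag{1}$$
where $c$ is a call, $l$ a local action, and $r$ a return. The $n$-th images of these letters change the stack height by $3n+1$, $-3n$, and $-1$, so two growth rates are present. Because of this, the matching relation connects level $n$ of the substitution to a much earlier level, and the levels in between serve as a queue. If there is only one growth rate, and it is a Pisot number, we show that calls and returns align in only finitely many ways. This yields a decision procedure.

**Related Work.** The study of the MSO theories of individual words goes back to Elgot and Rabin [6]. Decidability is known for effectively almost periodic words [13] and for morphic words [5]; see [4] for a survey. The fixed point of (1) lies in both classes, so neither theorem extends to the matching relation.

The closest work we know of is by Mol, Rampersad, and Shallit [10], who read automatic sequences as strings of parentheses. For sequences with a synchronized running sum, they decide first-order properties of the balanced infixes. They also show that the Rudin–Shapiro word has unbounded nesting depth. Their method does not cover set quantification. Lohrey [9] shows that membership of grammar-compressed finite words in a fixed visibly pushdown language can be PSpace-complete. Kobayashi [7] shows that inclusion in the Dyck language is undecidable for nondeterministic recursive program schemes. Our negative results concern a single fixed word.

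We build on three known ideas. Lemma 1 is a variant of the undecidability of monadic arithmetic with doubling and similar functions [6, 12, 15]. Our decision procedures follow Carton and Thomas [5] in showing that a sequence of finite summaries is ultimately periodic. The finiteness argument in Lemma 5 is modeled on the one for overlaps of Pisot tilings [14].

**Our Contributions.** In Section 3 we prove that the fixed point of (1) has an undecidable VLDL theory (Theorem 1).

In Section 4 we obtain undecidability from any two growth rates that are Perron numbers, counted with multiplicity (Theorem 2).

In Section 5 we prove decidability for a single Pisot growth rate, and for primitive morphisms with bounded stack effects (Theorem 3). The dichotomy stated in the abstract and the result for two letters follow as Corollaries 1 and 2.

## 2 Preliminaries

### 2.1 Visibly Pushdown Languages

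A pushdown alphabet $\Sigma$ is a finite set partitioned into calls, returns, and local actions. The *effect* $h(w)$ of a finite word $w$ is its number of calls minus its number of returns. The effects of the prefixes of $w$ are its *heights*, and $m(w)\le 0$ is the least of them. Heights are not truncated at zero.

A word $w$ is *rising* if $m(w)=0$, *falling* if $m(w)=h(w)$, and *balanced* if it is both. A *block* is a word $cwr$ with $c$ a call, $w$ balanced, and $r$ a return. Here $w$ factorizes uniquely into local actions and blocks, which we call the *children* of $cwr$. A call and a return *match* if they are the ends of an infix that is a block. Thus rising words have no unmatched returns, and falling words have no unmatched calls.

A Büchi visibly pushdown automaton (VPA) [2] is a nondeterministic automaton that pushes a stack symbol at each call, pops one at each return, and ignores the stack at local actions. We view a *run* as a sequence of transitions, one per letter, such that

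- consecutive transitions agree on the state between them,
- each matched return pops the symbol pushed by its call, and
- each unmatched return reads the bottom marker of the stack.

An infinite run is accepting if it starts in the initial state and enters accepting states infinitely often.

### 2.2 VLDL and Stack Trees

VLDL extends propositional logic by temporal operators guarded by visibly pushdown automata. We identify the letters of $\Sigma$ with distinct sets of propositions. The logic $\mathrm{MSO}_\mu$ is MSO over the positions of a word, with the order, the letter predicates, and the matching relation. We use VLDL only through the following result.

**Proposition 1 ([2, 17]).** *VLDL formulas, Büchi VPAs, and $\mathrm{MSO}_\mu$ sentences define the same languages of infinite words, and all translations are effective.*

The *VLDL theory* of $\alpha\in\Sigma^\omega$ is the set of VLDL formulas that $\alpha$ satisfies.

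The *stack tree* $\mathrm{st}(\alpha)$ [16] arranges the positions of $\alpha$ in a binary tree with root $0$. A matched call has its return as left child, and the first position between the two, if there is one, as right child. An unmatched call has the next position as right child. Any other position has the next position as left child, unless that is a matched return. All remaining nodes carry a padding symbol.

The VLDL theory of $\alpha$ is decidable if and only if the MSO theory of $\mathrm{st}(\alpha)$ is. One direction is the translation of formulas into tree automata [16]. For the other, turn an MSO sentence into a parity tree automaton and compute the states from which it accepts the tree consisting only of padding. Acceptance of $\mathrm{st}(\alpha)$ is then expressible in $\mathrm{MSO}_\mu$, since both child relations are definable.

### 2.3 Morphic Words

A *presentation* consists of a finite alphabet $A$, a non-erasing morphism $\sigma\colon A^*\to A^*$, a morphism $\tau\colon A^*\to\Sigma^*$, and a letter $a_0$ with $\sigma(a_0)=a_0x$ for some nonempty $x$. For $w\in A^*$ we write
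$$w^{[n]}=\tau(\sigma^n(w)),\qquad h_w(n)=h(w^{[n]}),\qquad m_w(n)=m(w^{[n]}).$$
The presented *morphic word* is
$$\alpha=\lim_n a_0^{[n]}=a_0^{[0]}\,x^{[0]}x^{[1]}x^{[2]}\cdots,$$
which we require to be infinite. The presentation is *primitive* if some power of $\sigma$ maps every letter to a word containing all letters. It has *type* $p$ if every sequence $h_a$ with $a\in A$ satisfies the linear recurrence with characteristic polynomial $p$. By the Cayley–Hamilton theorem, every presentation has a type. A *primitive morphic word of type $p$* is a word with a primitive presentation of type $p$.

A *Perron number* is a real algebraic integer $\lambda\ge1$ whose other conjugates have modulus less than $\lambda$. It is a *Pisot number* if $\lambda>1$ and its other conjugates have modulus less than $1$. In particular, all integers $\lambda\geq2$ are Pisot numbers. We write $p_\lambda$ for the minimal polynomial of $\lambda$.

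To *accelerate* a presentation is to replace $(\sigma,\tau)$ by $(\sigma^d,\tau\sigma^N)$ for some $d\ge1$ and $N\ge0$. This preserves $\alpha$ and primitivity. It turns type $p_\lambda$ into type $p_{\lambda^d}$, and $\lambda^d$ is a Pisot number if $\lambda$ is.

## 3 An Automatic Word with an Undecidable Stack Tree

The morphism (1) is primitive and all its images have length $16$. Hence its fixed point is uniformly recurrent and 2-automatic [1]. We show that it is nevertheless undecidable.

**Theorem 1.** *The fixed point of (1) has an undecidable VLDL theory.*

The proof has two parts. We first show that two definable pointers between the levels of a word suffice to simulate a counter machine. We then find such pointers in the fixed point.

Call $g\colon\mathbb N\to\mathbb N$ a *delay* if both $g(n)$ and $n-g(n)$ tend to infinity, and $g(n+1)-g(n)\in\{0,1\}$ for all large $n$. Below, "definable" refers to $\mathrm{MSO}_\mu$.

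**Lemma 1.** *Let $g$ be a delay, and let $X$ be a set of positions of $\alpha$, each of which has a level in $\mathbb N$. Suppose that*

1. *for every $n$, some formula holds at $k\in X$ if and only if $k$ has level $n$,*
2. *some definable set $X_0\subseteq X$ contains positions of arbitrarily large level, and*
3. *there are two formulas that, for all large $n$, associate with each $k\in X$ of level $n+1$ unique positions $\pi_1(k)$ and $\pi_2(k)$, which lie in $X$ and have levels $n$ and $g(n)$, respectively.*

*Then the VLDL theory of $\alpha$ is undecidable.*

*Proof.* Fix $N\geq1$ such that Condition 3, $g(n)<n$, and $g(n)-g(n-1)\in\{0,1\}$ hold for all $n\ge N$. We simulate a two-counter machine, started with empty counters, using a finite control and a queue.

At time $n\ge N$ the queue consists of the cells $\gamma_i$ with $g(n-1)<i\le n$. A cell holds a blank, $1$, $2$, or an end marker. Initially $\gamma_N$ is the end marker and all earlier cells are blank. If $g(n)=g(n-1)+1$, the control reads the head $\gamma_{g(n)}$, updates its state, and appends a cell $\gamma_{n+1}$. Otherwise the state is unchanged and $\gamma_{n+1}$ is blank.

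Counter $i$ is represented by the number of cells in the queue holding $i$. The control attempts one instruction per round, where a round ends when the end marker is read.

- To increment counter $i$, it changes the first blank read in the round into $i$. If it reads no blank, it tries again in the next round.
- To test and decrement counter $i$, it changes the first $i$ read in the round into a blank. If it reads no $i$, the counter is zero.

All other cells are copied. Every round ends because $g(n)\to\infty$, and every increment eventually succeeds because the length of the queue tends to infinity. Hence the control reaches a halting state, in which it then remains, if and only if the machine halts.

Let $t(n)$ consist of $\gamma_n$, the parity of $n$, the control state at time $n$, and the parity of $g(n-1)$. For $n<N$ the last two entries are dummies. Comparing the parities of $g(n-1)$ and $g(n)$ reveals whether a cell is read. Thus there is a function $F$ on a finite set, computable from the machine, with
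$$t(n+1)=F\bigl(t(n),t(g(n))\bigr)\qquad\text{for all } n\ge N.$$

Consider the $\mathrm{MSO}_\mu$ sentence asserting that there is a set $Y$ of positions, labeled with elements of this finite set, with the following properties:

- A position in $Y$ that satisfies the formula for a level $i\le N$ has label $t(i)$.
- For every other $k\in Y$, both $\pi_1(k)$ and $\pi_2(k)$ exist and lie in $Y$, and the label of $k$ is obtained by applying $F$ to their labels.
- Some position in $Y\cap X_0$ has a label containing the halting state.

By induction on $n$, every position of level $n$ in $Y\cap X$ must have label $t(n)$. So the sentence implies that the machine halts. Conversely, if the machine halts, then $Y=X$ with these labels is a witness. Proposition 1 concludes the proof. ∎

*Proof of Theorem 1.* Let $C_n$, $L_n$, $R_n$ be the $n$-th images of $c$, $l$, $r$, and put $V_n=C_nL_n$ and $K_n=C_nR_nL_n$. Then
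$$C_{n+1}=V_n^6\,C_n\,R_n^3,\qquad L_{n+1}=K_n^4\,R_n^3\,L_n,\qquad R_{n+1}=(V_nR_n)^5\,R_n. \tag{2}$$
For balanced $w$, call $cw$ an *opener* and $wr$ a *closer*. We claim that

- $C_n$ has effect $3n+1$ and all its nonempty prefixes have positive effect,
- $L_n$ is a product of $3n$ closers followed by $l$, and
- $R_n$ is a possibly empty product of blocks followed by $r$.

This is clear for $n=0$. If it holds for $n$, then $V_n$ is an opener, $V_nR_n$ is a block, and $K_n$ is a block followed by $l$. By (2), it then holds for $n+1$.

Unrolling (2) gives, for $n\ge1$,
$$V_n=V_{n-1}^6\cdots V_0^6\;c\;\,R_0^3\cdots R_{n-1}^3\;\,K_{n-1}^4R_{n-1}^3\cdots K_0^4R_0^3\;l .$$
Write this word as $O_{6n}\cdots O_1O_0\,Z_0Z_1\cdots Z_{6n-1}\,l$. The openers are $O_0=c$ and $O_i=V_{\lfloor(i-1)/6\rfloor}$ for $i\ge1$. Each closer $Z_i$ has the form $R_j$ or $K_j^4R_j$, and the first closer of the second form is $Z_{3n}$.

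For $i<6n$, the word $S_i=O_i\cdots O_0Z_0\cdots Z_i$ is a block. Put $B_n=S_{6n-1}$. Then $V_n=V_{n-1}B_n\,l$, and hence
$$V_n=c\,l\,B_1\,l\,B_2\,l\cdots B_n\,l .$$
As $V_n$ is a prefix of $C_{n+1}$, the fixed point is $\alpha=c\,l\,B_1\,l\,B_2\,l\cdots$.

Let $X$ consist of the first positions of all occurrences of the words $B_n$ in $\alpha$, and give such a position level $n$. Levels are well defined, since at most one block starts at any position and $B_{n+1}$ properly contains $B_n$. Condition 1 of Lemma 1 is immediate. For Condition 2, let $X_0$ consist of the first positions of the maximal blocks.

It remains to define the pointers. Consider the blocks $S_i$ inside an occurrence of $B_n$. The block $S_0=cr$ has no children. If $i\ge1$ and $O_i=V_j$, then the children of $S_i$ are
$$l,\ B_1,\ l,\ \dots,\ B_j,\ l,\ S_{i-1},$$
followed by those coming from $Z_i$. The latter, if there are any, begin with a block. They include the letter $l$ exactly if $Z_i$ has the second form.

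Thus $S_{i-1}$ is the first child of $S_i$ that is a block and is not directly followed by $l$. Iterating this definable step from $B_n$ defines the set of all $S_i$. Among them, $S_{3n}$ is the innermost $S_i$ that has a child $l$ to the right of $S_{i-1}$. Moreover, if $j\ge1$, the last child block of $S_i$ before $S_{i-1}$ is $B_j$.

Applying this last step to $S_{6n-1}$ yields an occurrence of $B_{n-1}$. Applying it to $S_{3n}$ yields an occurrence of $B_{\lfloor(n-1)/2\rfloor}$, provided that $n\ge3$. Hence Lemma 1 applies with the delay $g(n)=\lfloor n/2\rfloor$. ∎

The morphism $c\mapsto cc$, $l\mapsto cr$, $r\mapsto rr$ maps $\alpha$ to a 2-automatic word over $\{c,r\}$. The original word can be interpreted on its even positions, since $i$ matches $j$ in $\alpha$ exactly if $i<j$ and $2i$ matches $2j+1$ in the image. So there is also a *binary* automatic word with an undecidable VLDL theory.

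## 4 Undecidability for Two Perron Growth Rates

The word of Theorem 1 has type $(z-1)^2=p_1^2$. We now show that the same phenomenon occurs for every pair of Perron numbers.

**Theorem 2.** *For all Perron numbers $\lambda\le\mu$ there is a primitive morphic word of type $p_\lambda p_\mu$ whose VLDL theory is undecidable.*

*Proof.* We first choose two sequences of different growth. From them we build a word to which Lemma 1 applies, and finally we make its presentation primitive.

*The sequences.* By a theorem of Lind [8], every Perron number $\lambda$ is the spectral radius of a primitive nonnegative integer matrix $B$. The kernel of $p_\lambda(B)$ is spanned by rational vectors and contains the positive eigenvector of $B$. So it contains a positive integer vector $v$. For $\lambda=1$ we take $B=v=(1)$.

The sequences $u_i(n)=(B^nv)_i$ satisfy the recurrence $p_\lambda$. Choose $k$ with $B^{k+1}\ge B^k$ entrywise, and put $e(n)=u_1(n+k)\geq1$. By the Perron–Frobenius theorem, such a $k$ exists, and $e(n)=\kappa\lambda^n(1+O(\rho^n))$ for some $\kappa>0$ and $\rho<1$.

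If $\lambda<\mu$, let $f$ be obtained from $\mu$ as $e$ was from $\lambda$, and let $\mathcal U$ contain the sequences $u_i$ for both numbers. If $\lambda=\mu$, let $f(n)=n\,e(n)$, and let $\mathcal U$ contain the sequences $u_i(n)$ and $n\,u_i(n)$.

Call a sequence *available* if it is a nonnegative integer combination of members of $\mathcal U$. Available sequences satisfy the recurrence $p_\lambda p_\mu$ and are closed under the shift $n\mapsto n+1$. By the choice of $k$, the sequences $e$, $f$, and
$$d(n)=f(n+1)-f(n)+e(n)\ge1$$
are available.

Put $s(n)=\sum_{i<n}e(i)$ and $T(i)=s(i)+f(i)$, and let $g(n)\le n$ be the least $i$ with $T(i)\ge s(n)$. We claim that $g$ is a delay. It is nondecreasing and unbounded. For fixed $j$ we have $s(n)-s(n-j)=O(e(n))=o(f(n-j))$, so $n-g(n)\to\infty$. To obtain $g(n+1)\le g(n)+1$ for large $n$, it suffices to show
$$\frac{T(i+1)}{T(i)}\ \ge\ \frac{s(n+1)}{s(n)}\qquad\text{for all large } i \text{ and all } n\ge i.$$
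If $\lambda<\mu$, the two sides tend to $\mu$ and $\lambda$. If $\lambda=\mu>1$, they are $\lambda+\lambda/i+o(1/i)$ and $\lambda+o(1/n)$. If $\lambda=\mu=1$, they are $1+1/i$ and $1+1/n$. This proves the claim.

*The word.* We use calls $c,c'$, a return $r$, and local actions $\triangleright,\#$. Let $W_0=\triangleright\,c\,r$, $P_0=c^{f(0)}$, and
$$W_{n+1}=\triangleright\,c^{e(n)}\,W_n\,P_n\,\#\,r^{f(n)+e(n)},\qquad P_{n+1}=c^{d(n)}\,W_n\,P_n\,r^{e(n)}. \tag{3}$$
By induction, $P_n$ is rising with effect $f(n)$, and $W_n$ consists of $\triangleright$ followed by a block, its *body*. Let $\beta=W_0W_1W_2\cdots$. Each occurrence of $\triangleright$ in $\beta$ starts an occurrence of a unique $W_n$, and we give it level $n$. Let $X=X_0$ be the set of these positions. Conditions 1 and 2 of Lemma 1 hold.

Unrolling (3), the body of $W_{n+1}$ is
$$c^{e(n)}\,W_n\;c^{d(n-1)}\,W_{n-1}\cdots c^{d(0)}\,W_0\;c^{f(0)}\,r^{s(n)}\;\#\;r^{f(n)+e(n)} .$$
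The displayed $\#$ and the first letters of the displayed $W_i$ are definable, because they are the markers in this body that lie in no smaller body. The first of them has level $n$, which defines $\pi_1$.

Exactly $f(0)+\sum_{j<i}d(j)=T(i)$ displayed calls follow $W_i$. So the call directly before $W_i$ is matched after the displayed $\#$ if and only if $T(i)\ge s(n)$. The last $W_i$ with this property is $W_{g(n)}$, which defines $\pi_2$. By Lemma 1, the VLDL theory of $\beta$ is undecidable.

*The presentation.* For $u\in\mathcal U$ and $b\in\{c,c',r\}$, introduce a letter $b_u$ with $\tau(b_u)=b^{u(0)}$. For any other available $u$, let $b_u$ be a corresponding product of these letters. For $u\in\mathcal U$, put $\sigma(b_u)=b_{u^+}$, where $u^+$ is the shift of $u$. Then $b_u^{[n]}=b^{u(n)}$.

Add the letters $\triangleright,\#$, fixed by $\sigma$ and $\tau$. Add also letters $S,W,P$ with $\tau$-images $\varepsilon,W_0,P_0$ and
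$$\sigma(S)=SW,\qquad \sigma(W)=\triangleright\,c_e\,W\,P\,\#\,r_{f+e},\qquad \sigma(P)=c_d\,W\,P\,r_e .$$
With initial letter $S$, this is a presentation of $\beta$ of type $p_\lambda p_\mu$.

Call a block *auxiliary* if it begins with $c'$. The word
$$J=c'_e\;S\,W\,\triangleright\,\#\,P\,r_f\;\prod_{u\in\mathcal U}\bigl(c_u\,r_u\,c'_u\,r_u\bigr)\;r_e$$
contains every letter, and each $J^{[n]}$ is an auxiliary block. Hence $\sigma'(a)=\sigma(a)J$ defines a primitive morphism.

By induction, $\tau(\sigma'^{\,n}(a))$ arises from $\tau(\sigma^n(a))$ by inserting auxiliary blocks. For the inductive step, note that inserting auxiliary blocks into $J^{[n]}$ yields a product of auxiliary blocks. In particular, the type is unchanged.

Deleting all auxiliary blocks from the newly presented word leaves $\beta$ and preserves the matching of the remaining positions. These positions form a definable set, so the new word has an undecidable theory as well. ∎

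## 5 Decidability for Pisot and Bounded Growth

We now turn to presentations with only one growth rate.

**Theorem 3.** *A morphic word has a decidable VLDL theory if it has*

*(a) a presentation of type $p_\lambda$ for a Pisot number $\lambda$, or*

*(b) a primitive presentation in which all sequences $h_a$ are bounded.*

*The algorithms are uniform in the presentation and, in case (a), in $\lambda$.*

By Proposition 1, we may fix a Büchi VPA $\mathfrak A$ and decide whether it accepts the presented word $\alpha$. Lemmas 2 and 3 reduce this to finding a finite summary of level $n$ that determines the summary of level $n+1$. Lemmas 4 and 5 provide such summaries in case (a), and Lemma 6 does so in case (b).

The *profile* of a word $w$ is the set of triples $(q,q',b)$ such that $\mathfrak A$ has a run on $w$ from $q$ to $q'$, where the bit $b$ records whether that run enters an accepting state. Profiles do not compose under concatenation, because they forget the stack. We therefore also summarize calls together with the returns that match them.

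A *context* is a pair $(u,v)$ such that $uv$ is balanced. A run on $(u,v)$ is defined like a run on $uv$, except that the state after $u$ may differ from the state before $v$. The profile of $(u,v)$ records, for each such run, the four states at the ends of $u$ and $v$, and the bit $b$.

A *bracketing* of $w$ is a factorization $w=w_1\cdots w_k$ together with a set of disjoint pairs $i<j$ of indices such that

- for each pair, $(w_i,w_j)$ is a context and $w_{i+1}\cdots w_{j-1}$ is balanced, and
- a call and its matching return always lie in the same factor or in paired factors.

**Lemma 2.** *Given a bracketing of $w$, the profile of $w$ is determined by $k$, the set of pairs, and the profiles of the paired contexts and of the unpaired factors. If $w$ is balanced, then for each $i$ these data also determine the profile of $(w_1\cdots w_i,\,w_{i+1}\cdots w_k)$.*

*Proof.* The matching relation of $w$ is the union of those of the words $w_iw_j$ for paired indices and those of the unpaired factors. So a run on $w$ is the same as a family of runs on these contexts and factors that agree on the states at the $k-1$ borders. For the second claim, omit the agreement at the $i$-th border. ∎

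Next we cut $\alpha=a_0^{[0]}x^{[0]}x^{[1]}\cdots$ at the point where each $x^{[n]}$ first attains its least height. The height of $\alpha$ at this point is
$$\nu(n)=h_{a_0}(n)+m_x(n).$$
Let $y_n$ be the infix between the cuts in $x^{[n]}$ and $x^{[n+1]}$.

**Lemma 3.** *Suppose that, from a known index on,*

1. *$\nu$ is nondecreasing, or $\nu$ is strictly decreasing, and*
2. *one can compute elements $D(n)$ of a finite set such that $D(n+1)$ and the profile of $y_n$ are functions of $D(n)$ alone.*

*Then one can decide whether $\mathfrak A$ accepts $\alpha$.*

*Proof.* Along $y_n$, the height of $\alpha$ is at least $\min(\nu(n),\nu(n+1))$. If $\nu$ is eventually nondecreasing, then eventually all $y_n$ are rising. If it is eventually strictly decreasing, then eventually all $y_n$ are falling, and so is the entire prefix of $\alpha$ before $y_n$. Either way, we can compute $N$ and a factorization $\alpha=y\,y_Ny_{N+1}\cdots$ in which no call is matched outside its own factor.

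Thus $\mathfrak A$ accepts $\alpha$ if and only if one can choose a triple from the profile of each factor such that the first state is initial, adjacent states agree, and infinitely many bits are set. Computing $D(n)$ until a value repeats gives a threshold and a period for the sequence of profiles. The question is now a Büchi emptiness problem on a finite graph. ∎

We begin with case (a). Let $K=\mathbb Q(\lambda)\subseteq\mathbb R$, and let $\mathcal S$ be the group of sequences
$$n\mapsto \mathrm{Tr}_{K/\mathbb Q}(\xi\lambda^n)+\gamma\qquad(\xi\in K,\ \gamma\in\mathbb Q).$$
We call $\xi$ the *coefficient* and $\gamma$ the *constant* of such a sequence. Since $\mathrm{Tr}(\xi\lambda^n)=\xi\lambda^n+o(1)$, two members of $\mathcal S$ compare, from a computable index on, as their pairs $(\xi,\gamma)$ do lexicographically. Inequalities in $\mathcal S$ refer to this order.

The shift $s^+(n)=s(n+1)$ multiplies the coefficient by $\lambda$ and keeps the constant. By comparing dimensions, the rational sequences satisfying the recurrence $p_\lambda$ are exactly the members of $\mathcal S$ with constant $0$. These include all $h_w$.

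**Lemma 4.** *In case (a), one can compute an acceleration of the presentation in which $m_a\in\mathcal S$ for all $a\in A$, where $\mathcal S$ is formed with the corresponding power of $\lambda$.*

*Proof.* Let $\eta_u$ be the coefficient of $h_u$. All minima below range over the factorizations $\sigma(a)=ubv$ with $b\in A$. We have
$$m_a(n+1)=\min\{h_u(n)+m_b(n)\}. \tag{4}$$
The system $\lambda\zeta_a=\min\{\eta_u+\zeta_b\}$ has a unique real solution by the contraction principle. This solution lies in $K^A$ and can be found by trying all choices of minimizers, each of which gives a nonsingular linear system.

Put $\gamma_a(n)=m_a(n)-\mathrm{Tr}(\zeta_a\lambda^n)$. Then
$$\gamma_a(n+1)=\min\{\mathrm{Tr}(\theta\lambda^n)+\gamma_b(n)\},\qquad\text{where }\ \theta=\eta_u+\zeta_b-\lambda\zeta_a\ge0 .$$
For each $a$, some factorization has $\theta=0$. If $\theta>0$, then $\mathrm{Tr}(\theta\lambda^n)\to\infty$.

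Once all these traces are nonnegative, the least entry of the vector $(\gamma_a(n))_a$ never decreases and its greatest entry never increases. So from a computable index on, only factorizations with $\theta=0$ attain the minima. The vector then evolves by a fixed map that creates no new entries. It is therefore ultimately periodic, with a computable threshold $N$ and period $d$. Accelerating by $N$ and $d$ makes it constant. ∎

**Lemma 5.** *The presentation obtained in Lemma 4 satisfies the conditions of Lemma 3.*

*Proof.* For every nonempty $w\in A^*$, the sequence $m_w$ eventually equals some $h_u+m_b\in\mathcal S$. So $\nu$ eventually agrees with a member of $\mathcal S$, and it is eventually constant or strictly monotone. It remains to construct $D(n)$.

*Pieces.* We consider three kinds of infixes of a word $w$, where $s<t$ are integers.

- If $m(w)\le s<t\le h(w)$, then $w{\uparrow}[s,t]$ runs from the last visit of height $s$ to the last visit of height $t$.
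- If $m(w)\le s<t\le0$, then $w{\downarrow}[s,t]$ runs from the first visit of $t$ to the first visit of $s$.
- The infix $w^\circ$ runs from the first to the last visit of $m(w)$.

These *pieces* are rising, falling, and balanced, respectively. We call the first two kinds *sloped*. A sloped piece can be split at any intermediate height into two pieces of the same kind. Omitting degenerate intervals, we have
$$w=w{\downarrow}[m(w),0]\;\,w^\circ\;\,w{\uparrow}[m(w),h(w)].$$

We use two operations on pieces. The first is *decomposition*. Let $w=w_1\cdots w_k$ and $o_i=h(w_1\cdots w_{i-1})$ for $1\le i\le k+1$. The last visit in $w$ of a height $t\in[m(w),h(w)]$ lies in $w_i$ for the greatest $i$ with $o_i+m(w_i)\le t$. There it is the last visit of $t-o_i\in[m(w_i),h(w_i)]$. First visits behave symmetrically, with the least such $i$.

Hence every piece of $w$ is a product of pieces of the $w_i$. Measured in $w$, their end heights are end heights of the given piece or have the form $o_i$ or $o_i+m(w_i)$. The shape of the product depends only on the order of these numbers.

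The second operation is *pairing*. Given a product of pieces, let $Z$ be the set of all their end heights, measured in the product. Split every sloped piece at all members of $Z$ that lie strictly between its end heights. Each sloped piece now joins two consecutive members of $Z$, and no piece goes below its lower end. Pair the rising with the falling sloped pieces as one pairs opening with closing parentheses. The result is a bracketing in which paired pieces span the same interval of heights.

*Items.* A *symbolic piece* is an expression $a{\uparrow}[s,t]$, $a{\downarrow}[s,t]$, or $a^\circ$, where $a\in A$ and $s,t\in\mathcal S$ are integer sequences satisfying the above inequalities with respect to $m_a$ and $h_a$. At every large level $n$ it denotes a piece of $a^{[n]}$. An *item* is a symbolic piece or a pair
$$\bigl(a{\uparrow}[s,t],\ b{\downarrow}[s-\delta,t-\delta]\bigr),$$
where the *offset* $\delta\in\mathcal S$ has constant $0$. A pair denotes a context. We call $s$ and $t$ the *ends* of the item, and we give single pieces offset $0$.

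The word $y_n$ is a product of at most two pieces of $x^{[n]}$ and at most one piece of $\sigma(x)^{[n]}$. Decomposition and pairing involve only finitely many comparisons in $\mathcal S$. So for all large $n$ they produce the same bracketing of $y_n$ into items at level $n$. The offsets are differences of sequences $h_u$, and so have constant $0$. Let $I_0$ be this finite set of items.

Similarly, we use $a^{[n+1]}=\sigma(a)^{[n]}$ to *expand* an item at level $n+1$. We decompose its one or two pieces and apply pairing to their product. This yields a bracketing into items at level $n$, which is again the same for all large $n$.

We determine the parameters of the new items. Let $H$ be the finite set of all $h_u$, where $u$ is a prefix of some $\sigma(a)$, and let $M=\{0\}\cup\{m_a\mid a\in A\}$. Measure heights as in the word from which the first piece is taken. Then each word $b^{[n]}$ involved starts at a *base height* in $H+\{0,\delta^+\}$. Every member of $Z$ is $s^+$, $t^+$, or a base height plus a member of $M$.

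A new offset is a difference of two base heights, and a new end is a member of $Z$ minus a base height. With $E=H-H+\{0,\delta^+,-\delta^+\}$, every new item therefore has
$$\text{its offset in } E\qquad\text{and}\qquad\text{its ends in }\bigl(\{s^+,t^+\}\cup M\bigr)+E. \tag{5}$$
When $a^\circ$ is expanded, $s^+$ and $t^+$ are absent.

*Finiteness.* We claim that the closure $I$ of $I_0$ under expansion is finite. By (5), the constant of any end already occurs in $I_0$ or in $M$. Moreover, all coefficients lie in one finitely generated $\mathbb Z[\lambda]$-submodule of $K$. As $\lambda$ is an algebraic integer, this module is finitely generated over $\mathbb Z$. Hence only finitely many of its elements have all their conjugates below any given bound, and it suffices to find such a bound.

As real numbers, the coefficients are bounded because the interval of a symbolic piece of $a$ lies between $m_a$ and $\max(0,h_a)$. Applied to both pieces of a pair, this also bounds the offset.

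For the other embeddings, let $\|s\|$ be the greatest modulus of the coefficient of $s$ under a non-identity embedding of $K$, or $0$ if $K=\mathbb Q$. Since $\lambda$ is a Pisot number, there is $\rho<1$ with $\|s^+\|\le\rho\|s\|$. By (5), a new offset $\delta'$ satisfies $\|\delta'\|\le\rho\|\delta\|+C$ for a fixed $C$. So all offsets in $I$ are bounded. Using this, (5) shows that a new end $s'$ satisfies $\|s'\|\le\rho\max(\|s\|,\|t\|)+C'$ for a fixed $C'$. So all ends are bounded too, which proves the claim.

We can thus compute $I$, together with an index from which all comparisons used above are valid. Let $D(n)$ be the tuple of profiles of the items in $I$ at level $n$. By Lemma 2, it determines $D(n+1)$ and the profile of $y_n$. ∎

Lemma 4 has no analogue for bounded effects, since the least heights may then decrease linearly. Primitivity ensures that they all decrease at the same speed.

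**Lemma 6.** *In case (b), a computable acceleration of the presentation satisfies the conditions of Lemma 3.*

*Proof.* The integer vector $(h_a(n))_a$ is bounded and evolves by a fixed linear map. After accelerating, it is constant. Equation (4) is then multiplication by a fixed matrix $G$ in the min-plus semiring, and $G$ is irreducible because $\sigma$ is primitive.

The cyclicity theorem for irreducible min-plus matrices [3] states that there are $N$, $d\geq1$, and $\kappa$ with $G^{n+d}=G^n-\kappa$ entrywise for all $n\ge N$. These numbers can be found by search. After a second acceleration, we have
$$m_a(n)=m_a(0)-\kappa n\qquad\text{for all } a\in A \text{ and all } n,$$
where $\kappa$ is a nonnegative integer. In particular, $\nu(n)=\nu(0)-\kappa n$ is constant or strictly decreasing.

Write $a^{[n]}=F_a(n)\,Y_a(n)\,U_a(n)$, where $F_a(n)$ is the shortest prefix of effect $-\kappa n$ and $U_a(n)$ is the shortest suffix of effect $\kappa n$. These words exist and do not overlap, as $m_a(0)\le\min(0,h_a)$. Each pair $(U_a(n),F_b(n))$ is a context. The word $Y_a(n)$ has effect $h_a$ and least height $m_a(0)$. Hence its numbers of unmatched returns and calls do not depend on $n$.

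The *skeleton* of a word lists its unmatched returns and calls, together with the profiles of the balanced infixes before, between, and after them. Let $D(n)$ consist of the skeletons of all $Y_a(n)$ and the profiles of all contexts $(U_a(n),F_b(n))$. It ranges over a finite set.

For a nonempty word $w=b_1\cdots b_k$, we have $w^{[n]}=F_{b_1}(n)\,Y_w(n)\,U_{b_k}(n)$, where
$$Y_w=Y_{b_1}\,(U_{b_1}F_{b_2})\,Y_{b_2}\cdots(U_{b_{k-1}}F_{b_k})\,Y_{b_k}.$$
The words in parentheses are balanced. So by Lemma 2, $D(n)$ determines the skeleton of $Y_w(n)$. Moreover, $w^{[n]}$ first attains its least height at the point where $Y_w(n)$ does.

Now let $w=\sigma(a)$. Then $Y_w(n)$ has effect $h_a$ and least height $m_a(0)-\kappa$. Thus it has at least $\kappa$ unmatched returns and at least $\kappa$ unmatched calls. Let $F'$ be its prefix ending with the $\kappa$-th unmatched return, and let $U'$ be its suffix starting with the $\kappa$-th last unmatched call. Both are empty if $\kappa=0$. Then
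$$Y_w(n)=F'\,Y_a(n+1)\,U',\qquad F_a(n+1)=F_{b_1}(n)\,F',\qquad U_a(n+1)=U'\,U_{b_k}(n).$$

The skeletons of $F'$, $Y_a(n+1)$, and $U'$ can be read off from that of $Y_w(n)$. Each context $(U_a(n+1),F_b(n+1))$ is thereby bracketed into one context recorded in $D(n)$, $\kappa$ pairs of letters, and balanced words of known profile. By Lemma 2, $D(n)$ determines $D(n+1)$.

Finally, $y_n$ consists of the suffix of $Y_x(n)$ after its unmatched returns, a balanced word $U_a(n)F_b(n)$ with fixed $a$ and $b$, and the shortest prefix of $Y_{\sigma(x)}(n)$ containing its unmatched returns. So $D(n)$ also determines the profile of $y_n$. ∎

Theorem 3 follows from Lemmas 3, 5, and 6.

For example, the Rudin–Shapiro word is presented by $0\mapsto01$, $1\mapsto02$, $2\mapsto31$, $3\mapsto32$, where $\tau$ maps $0,1$ to a call and $2,3$ to a return. The square of this morphism doubles all effects, so case (a) applies with $\lambda=2$. The paperfolding word is presented by the primitive morphism $0\mapsto01$, $1\mapsto21$, $2\mapsto03$, $3\mapsto23$ with the same $\tau$. Its effects are $(2,0,0,-2)$ for all $n\ge1$, so case (b) applies.

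Combining Theorems 2 and 3 gives the dichotomy.

**Corollary 1.** *Let $p=p_{\lambda_1}\cdots p_{\lambda_k}$ with $k\ge1$, where each $\lambda_i$ is a Pisot number or $1$. All primitive morphic words of type $p$ have a decidable VLDL theory if and only if $k=1$.*

*Proof.* For $k=1$, apply Theorem 3(a), or Theorem 3(b) if $\lambda_1=1$. For $k\ge2$, apply Theorem 2 and note that a presentation of type $p_{\lambda_1}p_{\lambda_2}$ also has type $p$. ∎

It also follows that the three letters in Theorem 1 are the minimum for a fixed point of a primitive morphism.

**Corollary 2.** *Every infinite fixed point of a primitive morphism on a two-letter pushdown alphabet has a decidable VLDL theory.*

*Proof.* Let $\sigma$ be the morphism and $\alpha$ the fixed point. We use that the MSO theory of a morphic word without the matching relation is decidable [5]. This suffices if the alphabet lacks a call or a return, since the matching relation is then empty. So let the alphabet consist of a call $c$ and a return $r$.

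If $h(\sigma(cr))=0$, put $\lambda=h(\sigma(c))$. Then $h(\sigma(w))=\lambda h(w)$ for all $w$. Theorem 3(b) applies if $|\lambda|\le1$. Otherwise Theorem 3(a) applies to $\sigma^2$ and the integer $\lambda^2$.

Now let $h(\sigma(cr))\ne0$. In a fixed point of a primitive morphism, the letter frequencies exist uniformly over all infixes, and they form a positive eigenvector of the incidence matrix [11]. Since $(1,1)$ is not an eigenvector, the frequencies of $c$ and $r$ differ. Hence, for some $k$, all infixes of length $k$ have effects of the same nonzero sign. Every block in $\alpha$ is then shorter than $k^2$. So the matching relation is definable from the order and the letters, and [5] applies again. ∎

## 6 Conclusion

Folding a morphic word into its stack tree can make its monadic theory undecidable. This happens already for the fixed point of a primitive uniform morphism on three letters, but never for the fixed point of a primitive morphism on two. For primitive presentations whose type is built from Pisot numbers and $1$, the type guarantees decidability exactly when it is irreducible.

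This dichotomy classifies types rather than individual words, and it does not cover all polynomials. We leave open the types $p_\lambda$ where $\lambda>1$ is a Perron number but not a Pisot number. There the offsets in Lemma 5 need not contract, and there is no second factor with which to apply Theorem 2. We also leave open whether primitivity can be dropped from Theorem 3(b) or from Corollary 2.
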